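# Sharp Uniform Error Rates for Convex Regression with a Subgradient Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares estimator of a convex regression function overfits near the boundary of its domain. A standard remedy adds to the objective $\lambda$ times the average of $|\beta_i|_p^p$, where $\beta_i$ is the fitted subgradient at the $i$th design point, usually with $p=2$. We determine the worst-case uniform error of this estimator over Lipschitz convex functions, boundary included, for every dimension $d$ and every $1<p<\infty$. Up to logarithmic factors, it is
$$\lambda^{1/2}+(\lambda n^{p/d})^{-1/q},\qquad q=p-2+\max\{1,\;p/2,\;2p/d\},$$
throughout the range where this quantity is small. The upper bound holds on every convex domain, and the lower bound holds on the cube. Thus the penalty begins to prevent overfitting at $\lambda\approx n^{-p/d}$. With the best $\lambda$, the estimator is minimax in the supremum norm, up to logarithms, if and only if $d\le4$ and $p\ge d/2$.

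## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a convex domain, and suppose that we observe
$$y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $f_0$ is an unknown convex function, the $X_i$ are independent and identically distributed (iid) in $\Omega$, and the errors have mean zero. Least squares over all convex functions recovers $f_0$ in the interior of $\Omega$. Near the boundary, however, convexity does not stop the fit from rising steeply toward a few large observations.

Lim (2025) proposes to judge a remedy for this overfitting by its uniform error over all of $\Omega$. That paper considers three formulations based on the Lipschitz seminorm $J_\infty(f)$. Problem (A) adds a multiple of $J_\infty(f)$ to the mean squared residual. Problem (B) imposes $J_\infty(f)\le u_n$. Problem (C) minimizes $J_\infty(f)$ subject to a bound $s_n$ on the mean squared residual. It studies uniform consistency, without a uniform rate, and asks what happens when $J_\infty$ is replaced by the $L_p$ norm of the gradient.

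We study the empirical form of that penalty:
$$\text{(D):}\qquad \min_{f\text{ convex},\ \beta_i\in\partial f(X_i)}\quad \frac1n\sum_{i=1}^n(y_i-f(X_i))^2+\frac\lambda n\sum_{i=1}^n|\beta_i|_p^p .$$
For $p=2$, this is the quadratic program for which large-scale algorithms have been developed.

It is not evident that Problem (D) prevents overfitting. A bounded average of $|\beta_i|_p^p$ allows a single slope of order $n^{1/p}$. When $p<d$, a convex function on a cube can have its gradient in $L_p$ and still be unbounded. Uniform accuracy therefore has to come from the optimality conditions, since the size of the penalty does not imply it. We show that the uniform error is governed by
$$r_n(\lambda)=\lambda^{1/2}+\rho_n(\lambda),\qquad \rho_n(\lambda)=(\lambda n^{p/d})^{-1/q},\qquad q=p-2+\max\Big\{1,\frac p2,\frac{2p}d\Big\}. \tag{1}$$
The first term is the bias caused by the penalty, and the second is the overfitting that remains.

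**Literature Review.** Convex regression goes back to Hildreth (1954). Seijo and Sen (2011) and Lim and Glynn (2012) prove consistency in the interior. Boundary overfitting is studied by Balázs et al. (2015), Ghosal and Sen (2017), and Liao et al. (2024). The last of these also proves uniform consistency under a constraint on the subgradients. Chen et al. (2020), Bertsimas and Mundru (2021), and Chen and Mazumder (2024) develop tuning rules and algorithms for the quadratic subgradient penalty.

Rates for squared error loss appear in Lim (2014), Han and Wellner (2016), Kur et al. (2024), and Wang (2026). Under a fixed Lipschitz constraint, the worst-case risk is of order $n^{-4/(d+4)}$ for $d\le3$ and $n^{-2/d}$ for $d\ge5$. Interpolation converts such a rate into a uniform one only after taking its $(d+2)$th root, and it does not apply to Problem (D) when $p\le d$.

The closest results on uniform error use local perturbations of the fit. Dümbgen et al. (2004) treat univariate concave regression away from the endpoints. Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026) treat least squares over Lipschitz functions. That class is closed under both maxima and minima, whereas the minimum of two convex functions need not be convex. We know of no earlier uniform rate for Problem (D).

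Our proofs borrow several ideas. The iteration over levels follows De Giorgi (1957). Coverings by Macbeath regions come from Ewald et al. (1970) and Bárány and Larman (1988), and our count of these regions is a functional version of a volume-sensitive bound of Arya et al. (2022). We prove it with a change of variables used by Klartag (2006). One step uses the injectivity of displacement interpolation (McCann, 1997).

**Main Contributions of This Paper.**

1. *The uniform error of Problem (D).* We prove the upper bound (1), simultaneously in $\lambda$, together with a matching lower bound, both up to logarithms.
2. *The choice of $\lambda$ and $p$.* We locate the threshold for uniform consistency, find the best $\lambda$, and identify the pairs $(d,p)$ for which the estimator is minimax.
3. *A uniform rate for Problem (B).* The same argument shows that Lipschitz-constrained least squares is minimax in the supremum norm, up to logarithms, when $d\le4$.

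**Organization of This Paper.** Section 2 gives the finite-dimensional form of Problem (D) and its optimality condition. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

**Notation and Definitions.** We write $|x|_p$ for the $\ell_p$ norm, $|x|=|x|_2$, $\mathbb B$ for the Euclidean unit ball, and $\|g\|=\sup_\Omega|g|$. The number of design points in a set $S$ is $\#(S)$. Throughout, $\Lambda=\log n$.

Positive constants $c,C$ may change from line to line. They depend only on $d,p$ and the quantities $\Omega$, $L$, $\sigma$ and density bounds in Section 3. Exponents $k,k_1,k_2,\dots$ depend only on $d$ and $p$. All statements are for $n\ge n_0$, where $n_0$ has the same dependence as $C$.

## 2 Convex Programming Formulation of Problem (D)

Proposition 2.1 defines the estimator and states the inequality on which our analysis rests. It is proved in Appendix A.

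**Proposition 2.1.** *Let $\lambda>0$ and $1<p<\infty$. The program*
$$\min\ \frac1n\sum_{i}(y_i-f_i)^2+\frac\lambda n\sum_i|\beta_i|_p^p\quad\text{subject to}\quad f_i\ge f_j+\beta_j^{\mathsf T}(X_i-X_j),\ \ 1\le i,j\le n, \tag{2}$$
*has a unique solution $(\hat f_i,\hat\beta_i)_{i\le n}$. The function*
$$\hat f=\max_i\ell_i,\qquad \ell_i(x)=\hat f_i+\hat\beta_i^{\mathsf T}(x-X_i), \tag{3}$$
*solves Problem (D). Put $e_i=\hat f_i-f_0(X_i)$. For every convex $g:\mathbb R^d\to\mathbb R$ and all $\xi_i\in\partial g(X_i)$,*
$$\sum_i e_i(\hat f_i-g(X_i))+\frac{\lambda p}2\sum_i|\hat\beta_i|_p^{p-1}\big(|\hat\beta_i|_p-|\xi_i|_p\big)\le\sum_i\varepsilon_i(\hat f_i-g(X_i)). \tag{4}$$

Problem (B) is (2) with the penalty replaced by the constraints $|\beta_i|_\infty\le u_n$. We write $\hat f^B$ for the function (3) built from any of its solutions.

## 3 Main Results

We use the following assumptions. The last one is needed only for lower bounds.

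- **A1.** $\Omega$ is compact and convex with nonempty interior. The $X_i$ are iid with a density on $\Omega$ that lies between two positive constants.
- **A2.** $f_0\in\mathcal F_L$, the class of convex functions on $\mathbb R^d$ whose subgradients all satisfy $|\beta|_p\le L$.
- **A3.** Given the design, the $\varepsilon_i$ are independent and satisfy $\mathbb E\exp(t\varepsilon_i)\le\exp(\sigma^2t^2/2)$ for all real $t$.
- **A4.** $\Omega=[0,1]^d$, and the $\varepsilon_i$ are iid $N(0,\sigma^2)$ with $\sigma>0$, independent of the design.

A continuous convex function on $\Omega$ with $|\nabla f|_p\le L$ almost everywhere extends to a member of $\mathcal F_L$, namely the supremum of its tangent planes.

**Theorem 3.1.** *Let $d\ge1$ and $1<p<\infty$, and assume A1–A3. There is an exponent $k$ such that, with probability at least $1-n^{-2}$,*
$$\sup_{x\in\Omega}|\hat f(x)-f_0(x)|\le r_n(\lambda)(\log n)^k$$
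*simultaneously for all $\lambda$ for which the right side is at most one.*

The next theorem shows that neither term of $r_n(\lambda)$ can be improved by more than a power of $\log n$.

**Theorem 3.2.** *Let $d\ge1$ and $1<p<\infty$, and assume A1 and A4.*

*(a) There is an exponent $k$ such that, for every $\lambda\in(0,1]$,*
$$\sup_{f_0\in\mathcal F_L}\mathbb P\Big(\|\hat f-f_0\|\ge\min\{1,r_n(\lambda)\}(\log n)^{-k}\Big)\ge c .$$

*(b) If $\lambda_n=O(n^{-p/d})$, then there is no $f_0\in\mathcal F_L$ for which $\|\hat f-f_0\|\to0$ in probability.*

Theorems 3.1 and 3.2 are proved in Appendices C and D. To state their consequences, put
$$\kappa=\min\Big\{\frac12,\frac2d\Big\},\qquad \nu=\min\Big\{\kappa,\frac pd\Big\},\qquad\text{so that}\quad q=p-2+\frac p{\nu d}. \tag{5}$$

**Corollary 3.1.** *Assume A1–A3, and also A4 for the negative statements.*

*(a) For $\lambda_n=n^{-\alpha}$ with $\alpha>0$, we have $\|\hat f-f_0\|\to0$ almost surely if and only if $\alpha<p/d$.*

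*(b) Up to logarithms, the best worst-case uniform rate over deterministic $\lambda\in(0,1]$ is $n^{-1/(d+1/\nu)}$. It is attained at $\lambda=n^{-2/(d+1/\nu)}$.*

*(c) Under A4, this rate is minimax over $\mathcal F_L$, up to logarithms, if and only if $d\le4$ and $p\ge d/2$.*

There are thus three regimes.

| Regime | $q$ | Best uniform rate |
|---|---|---|
| $d\le4$, $p\ge d/2$ | $p-2+2p/d$ | $n^{-1/(d+2)}$ |
| $d\ge4$, $p\ge2$ | $3p/2-2$ | $n^{-2/(3d)}$ |
| $p\le\min\{2,d/2\}$ | $p-1$ | $n^{-p/(d(p+1))}$ |

**Remark 3.1.** The following heuristic explains $\rho_n$. A corner of width $w$ holds about $N=nw^d$ points. A convex spike of height $t$ in that corner gains about $tN^{-\kappa}$ per point from the noise, and it costs $t^2+\lambda(t/w)^p$ per point. The largest profitable height over all $N\ge1$ is $\rho_n(\lambda)$.

**Remark 3.2.** Theorem 3.1 also covers data-driven tuning. If $0<\alpha_1<\alpha_2<p/d$, then any rule that selects $\lambda$ from $[n^{-\alpha_2},n^{-\alpha_1}]$, including cross validation, is uniformly consistent almost surely.

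Problem (B) corresponds to $p=\infty$.

**Theorem 3.3.** *Assume A1–A3 with $p=\infty$, and let $u_n\ge\max\{1,L\}$. There is an exponent $k$ such that, with probability at least $1-n^{-2}$,*
$$\|\hat f^B-f_0\|\le (u_n^d/n)^{1/(d+1/\kappa)}(\log n)^k$$
*whenever the right side is at most one.*

**Remark 3.3.** Problem (C), with the choice $s_n=\sigma^2+c\sqrt{\log n/n}$ of Lim (2025), is polynomially slower than every rate in the table. Under A4, take $f_0=(L/d)(w-x_1-\dots-x_d)_+$ with $w=n^{-1/(2d+4)}$. Then $n^{-1}\sum y_i^2=\sigma^2+O_P(n^{-1/2})$, so the zero function is feasible with probability tending to one. In that case the solution is constant, and its uniform error is at least $Lw/(2d)$.

The probabilistic input for the upper bounds is the next proposition, proved in Appendix B. Part (b) limits how well a difference of convex functions can fit the noise when it vanishes at most design points.

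**Proposition 3.1.** *Assume A1 and A3, and let $\delta=C(\Lambda/n)^{1/d}$ with $C$ large. There is an event $\mathcal E_n$ of probability at least $1-n^{-2}$ on which $\max_i|\varepsilon_i|\le C\Lambda^{1/2}$ and the following hold.*

*(a) $cns^d\le\#(x+s\mathbb B)\le Cns^d$ for all $x\in\Omega$ and $\delta\le s\le\operatorname{diam}\Omega$.*

*(b) Let $u=g-h$, where $g,h:\mathbb R^d\to\mathbb R$ are any convex 1-Lipschitz functions. Let $b>0$ and $m\ge1$. If $\max_i|u(X_i)|\le b$ and at most $m$ of the values $u(X_i)$ are nonzero, then*
$$\Big|\sum_i\varepsilon_iu(X_i)\Big|\le C\Lambda^2\,bm\,\big(nm\min\{b,1\}^d\big)^{-\kappa/2}. \tag{6}$$

## 4 Conclusions

Penalizing an average of the subgradients controls the error on the whole domain, even when the corresponding Sobolev norm does not control the supremum. For $p=2$, the weight must exceed $n^{-2/d}$. When $d\le4$, the weight $n^{-2/(d+2)}$ gives the minimax uniform rate up to logarithms.

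Several questions remain open.

1. We have not optimized the powers of $\log n$.
2. The lower bound on overfitting uses a corner. On a smooth domain, the threshold for $\lambda$ may be smaller.
3. We have not treated $p=1$, or the penalty that integrates $|\nabla f|_p^p$ against Lebesgue measure.

## Appendix A. Proof of Proposition 2.1

The objective in (2) is strictly convex and coercive, and the feasible set is a nonempty polyhedron. Hence the solution exists and is unique. The values and subgradients of any convex function are feasible. The constraints give $\hat f(X_i)=\hat f_i$ and $\hat\beta_i\in\partial\hat f(X_i)$, so $\hat f$ solves (D).

Now move a fraction $t$ of the way from $(\hat f_i,\hat\beta_i)$ to $(g(X_i),\xi_i)$. This point is feasible, and the norm of its $i$th slope is at most $(1-t)|\hat\beta_i|_p+t|\xi_i|_p$. The resulting upper bound on the objective is exact at $t=0$, so its right derivative there is nonnegative. Since $y_i-\hat f_i=\varepsilon_i-e_i$, this is (4). ∎

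## Appendix B. Proof of Proposition 3.1

***Step 1:*** We define the event. Ellipsoids form a VC class. By the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-n^{-3}$ every ellipsoid $E$ satisfies
$$cn\operatorname{vol}(E\cap\Omega)-C\Lambda\le\#(E)\le Cn\operatorname{vol}(E\cap\Omega)+C\Lambda .$$
Convexity gives $\operatorname{vol}((x+s\mathbb B)\cap\Omega)\ge cs^d$ for $x\in\Omega$ and $s\le\operatorname{diam}\Omega$, so (a) follows. By John's theorem, a convex body contains an ellipsoid with at least $d^{-d}$ times its volume. Hence
$$n\operatorname{vol}(S)\le C(\#(S)+\Lambda)\quad\text{for every convex body }S\subset\Omega. \tag{7}$$

Condition on the design. Let $\mathcal D$ be the set of vectors $(a(X_i)\mathbf 1\{X_i\in E\})_{i\le n}$, where $E$ is an ellipsoid and $a$ is affine with coefficients in $n^{-3}\mathbb Z\cap[-n,n]$. Sauer's lemma gives $|\mathcal D|\le n^C$. Let $\mathcal V_K$ consist of the coordinatewise maxima of the zero vector and at most $K$ members of $\mathcal D$. Then $|\mathcal V_K|\le n^{CK}$.

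By A3 and a union bound, with probability at least $1-n^{-3}$ we have $\max_i|\varepsilon_i|\le C\Lambda^{1/2}$ and
$$\Big|\sum_i\varepsilon_i(v_i-v_i')\Big|\le C|v-v'|\sqrt{K\Lambda}\qquad(1\le K\le n,\ \ v,v'\in\mathcal V_K). \tag{8}$$
Let $\mathcal E_n$ be the intersection of these events. The rest of the proof is deterministic. Since $(g-h)_+=\max\{g,h\}-h$, and similarly for the negative part, we may assume that $u\ge0$ on $\mathbb R^d$.

***Step 2:*** We introduce regions on which $u$ is nearly affine. Fix $t\in(0,1]$ and put $\tau=1/(17\sqrt d)$. Define
$$G=g+h+\operatorname{dist}(\cdot,\Omega)+|\cdot|^2,\qquad R(x)=\{z:G(x+z)+G(x-z)-2G(x)\le t\}.$$
The set $R(x)$ is convex and symmetric, and $(t/8)\mathbb B\subset R(x)\subset\mathbb B$. On $x+R(x)$, the function $G$ and each of its four summands exceed any of their supporting planes at $x$ by an amount in $[0,t]$. We need three properties.

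(i) *If $y\in x+R(x)/8$, then $R(x)/4\subset R(y)\subset4R(x)$.*

Suppose first that $y\in x+R(x)/2$. For $z\in R(x)/2$, the points $y\pm z$ lie in $x+R(x)$, so $G(y+z)+G(y-z)-2G(y)\le2t$. By convexity, $z/2\in R(y)$. Thus $R(x)/4\subset R(y)$. If $y\in x+R(x)/8$, this gives $x\in y+R(y)/2$, and we may exchange the roles of $x$ and $y$.

(ii) *There is an affine $a_x$, of slope at most 2, with $a_x(x)=u(x)$ and $|u-a_x|\le t$ on $x+R(x)$. If $u(x)\ge2t$, then $u>0$ on $x+R(x)/8$.*

Take $a_x$ to be the difference of supporting planes of $g$ and $h$ at $x$. As $u\ge0$, we have $a_x\ge-t$ on $x+R(x)$. Hence $a_x\ge(7u(x)-t)/8>t$ on $x+R(x)/8$ when $u(x)\ge2t$.

(iii) *For $x\in\Omega$, $\operatorname{vol}(\Omega\cap(x+\tau R(x)))\ge c\operatorname{vol}R(x)$.*

Place the origin so that $r_0\mathbb B\subset\Omega$ for some $r_0>0$. The distance term in $G$ gives $x+R(x)\subset\Omega+t\mathbb B\subset(1+t/r_0)\Omega$. So the set $(1+t/r_0)^{-1}(x+R(x))$ lies in $\Omega$. It also lies in $x+Ct\mathbb B+R(x)\subset x+C_1R(x)$ for a constant $C_1\ge1$. Shrinking it toward $x$ by the factor $\tau/C_1$ proves (iii).

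***Step 3:*** We show that
$$\int_{\Omega+\mathbb B}\frac{dx}{(\operatorname{vol}R(x))^2}\le Ct^{-d}. \tag{9}$$
For $w\in\mathbb R^d$, let $\mu(w)$ and $\Sigma(w)$ be the mean and covariance of the density proportional to $\exp\{(w^{\mathsf T}x-G(x))/t\}$. The Jacobian matrix of $\mu$ is $\Sigma/t$, which is positive definite. So $\mu$ is injective and open.

Integration by parts shows that $w$ is the mean of $\nabla G$ under this density. Hence $|w-2\mu(w)|\le3$. The map $\mu$ is therefore proper, and so it is a diffeomorphism of $\mathbb R^d$.

A log-concave density with mean zero and identity covariance lies between two positive constants, depending only on $d$, on $\mathbb B/9$ (Lovász and Vempala, 2007, Theorem 5.14). At $x=\mu(w)$, this gives
$$G(x+z)+G(x-z)-2G(x)\le Ct\qquad\text{for } z\in\Sigma(w)^{1/2}\mathbb B/9 .$$
By convexity, $R(x)\supset c\,\Sigma(w)^{1/2}\mathbb B$. Thus $(\operatorname{vol}R(x))^2\ge ct^d\det D\mu(w)$. Changing variables bounds the integral by $Ct^{-d}\operatorname{vol}(\mu^{-1}(\Omega+\mathbb B))\le Ct^{-d}$.

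***Step 4:*** We approximate $u$ on the design. The right side of (6) increases with $m$, so we may assume $m\le n$. For now, let $b\le1$ and $n^{-2}/2\le t\le1$.

Among the design points with $u\ge2t$, choose a maximal family $x_1,\dots,x_K$ for which the sets $S_j=x_j+\tau R(x_j)$ are disjoint. Put $v_j=\operatorname{vol}R(x_j)$. Each $S_j$ contains a design point, and $u>0$ on $S_j$ by (ii). Hence (iii) and (7) give $\sum_jv_j\le Cm\Lambda/n$. By (i) and (9), $\sum_j1/v_j\le Ct^{-d}$. The Cauchy–Schwarz inequality yields
$$K\le C\Big(\frac{m\Lambda}{nt^d}\Big)^{1/2}. \tag{10}$$

Let $x$ be any design point with $u(x)\ge2t$. By maximality, $x+\tau R(x)$ meets some $S_j$. Two applications of (i) give $R(x)\subset16R(x_j)$, and so $x\in x_j+R(x_j)/\sqrt d$. By John's theorem, there is an ellipsoid $E_j$ with
$$x_j+R(x_j)/\sqrt d\subset E_j\subset x_j+R(x_j).$$

Round the coefficients of $a_{x_j}-2t$ to $n^{-3}\mathbb Z$. The result lies between $u-4t$ and $u$ on $E_j\cap\Omega$. Multiply it by $\mathbf 1_{E_j}$ and take the maximum over $j$ and zero. This gives a vector $u^t\in\mathcal V_K$ with
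$$0\le u_i^t\le u(X_i)\le u_i^t+4t\qquad(1\le i\le n).$$
If $K=0$, then $u^t=0$. In particular, $u^b=0$.

***Step 5:*** We sum over scales. Put $\omega(t)=tm(nmt^d)^{-\kappa/2}$, which is nondecreasing because $d\kappa\le2$. Put $t_*=(nm)^{-1/d}$. If $b\le t_*$, then (6) follows from the bound on $\max_i|\varepsilon_i|$.

Otherwise, let $t$ run through $b/2,b/4,\dots$ until it first lies in $(t_*/2,t_*]$. There are at most $C\Lambda$ such values. Each vector $u^t-u^{2t}$ has norm at most $8t\sqrt m$. By (8), (10), and $\kappa\le1/2$,
$$\Big|\sum_i\varepsilon_i(u_i^t-u_i^{2t})\Big|\le C\Lambda^{3/4}\,tm(nmt^d)^{-1/4}\le C\Lambda\,\omega(t)\le C\Lambda\,\omega(b).$$
The final remainder contributes at most $C\Lambda^{1/2}mt_*=C\Lambda^{1/2}\omega(t_*)$. This proves (6) for $b\le1$.

Now let $b>1$. If $u$ vanishes at a design point, then $\|u\|\le C$, and we apply the case $b=1$ to $u/C$. If it does not, then $m=n$, and we apply the previous sentence to $u-u(X_1)$. The constant $u(X_1)$ contributes at most $Cb\sqrt{n\Lambda}\le C\Lambda bn^{1-\kappa}$, by (8) with $v=(1,\dots,1)$ and $v'=0$. ∎

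## Appendix C. Proofs of Theorems 3.1 and 3.3

We work on $\mathcal E_n$, which does not depend on $\lambda$. The plan is to delete the affine pieces of $\hat f$ that are too low, too steep, or too high, and to insert what remains into (4). This shows that the number of deleted pieces falls rapidly as the thresholds grow.

***Step 1:*** We record two consequences of Proposition 3.1(a). For measurable $S\subset\Omega$, let $S^\delta=(S+\delta\mathbb B)\cap\Omega$. Integrating $x\mapsto\#(x+\delta\mathbb B)$ over $S^\delta$ and over $S$ gives
$$\#(S)\le Cn\operatorname{vol}(S^\delta),\qquad n\operatorname{vol}(S)\le C\#(S^\delta). \tag{11}$$
Also, if $I$ is a set of indices and $\max\{1,|I|\}\le m<n$, then
$$\min_{i\notin I}|x-X_i|\le C(m\Lambda/n)^{1/d}\qquad(x\in\Omega). \tag{12}$$

***Step 2:*** We choose the thresholds. For $H>0$, put $N(H)=n(\lambda H^{p-2})^{d/p}$. By (5),
$$H\,N(H)^\nu=\big(H/\rho_n(\lambda)\big)^{q\nu d/p}. \tag{13}$$
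Define
$$A=\Lambda^{d+2},\qquad H_0=r_n(\lambda)\Lambda^{k_1},\qquad M_0=(AH_0^2/\lambda)^{1/p},\qquad a_0=H_0/M_0,\qquad N_0=na_0^d .$$
Then $N_0=A^{-d/p}N(H_0)$. Since $q>0$, we can fix $k_1$ so large that
$$A\lambda L^p\le H_0^2,\qquad M_0\ge\max\{1,L\},\qquad H_0N_0^\nu\ge A^2\Lambda^5. \tag{14}$$
We prove the theorem with $k=k_1+d+3$. Its hypothesis gives $H_0\le1$, and therefore $\Lambda^5\le N_0\le n$ and $\delta\le a_0\le1$.

Let $J=\lceil2\log_2n\rceil$, $\theta=2^{1/J}-1\ge c/\Lambda$, and $s_j=2^{j/J}$. For $j\ge0$, put
$$H_j=s_jH_0,\qquad M_j=s_j^{2/p}M_0,\qquad K_j=A\,s_j^{\max\{1,2/p\}}H_0 .$$
These satisfy $\lambda M_j^p=AH_j^2$, $K_j\ge AH_j$, and $K_j\ge Aa_0M_j$.

***Step 3:*** We construct the competitors. At level $j$, call an index $i$

- *low* if $e_i<-H_j$;
- *steep* if $|\hat\beta_i|_p>M_j$;
- *high* if it is neither low nor steep and $\max_\Omega(\ell_i-f_0)>K_j$.

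Let $U_j,V_j,W_j$ be the numbers of low, steep, and high indices. Let $B_j$ be the set of indices of any of the three kinds. The sets $B_j$ decrease with $j$. Put
$$\Phi_j=U_j+AV_j+A^2W_j\ge|B_j| .$$

Comparing the objective with its value at $f_0$ gives $|e_i|\le2n$ and $\lambda|\hat\beta_i|_p^p\le n^2$. Moreover, $\rho_n(\lambda)\le1$ implies $H_0^2\ge\lambda\ge n^{-p/d}$. Hence
$$B_j=\varnothing\quad\text{whenever } s_j\ge n^C. \tag{15}$$

Define the convex function
$$g_j=\max\Big\{f_0-H_j,\ \max_{i\notin B_j}\ell_i\Big\}.$$
Its subgradients have $\ell_p$ norm at most $M_j$, and $-H_j\le g_j-f_0\le K_j$ on $\Omega$. We choose $\xi_i\in\partial g_j(X_i)$ as follows. If $i\notin B_j$, then $g_j(X_i)=\hat f_i$, and we take $\xi_i=\hat\beta_i$. If $i$ is low, then $g_j(X_i)=f_0(X_i)-H_j$, and we take $\xi_i\in\partial f_0(X_i)$. The remaining choices are arbitrary.

***Step 4:*** A high piece may fit its own design point well. We show that many high pieces nevertheless force many large errors elsewhere:
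$$W_{j+1}\le C\theta^{-d}\,\big|\{i:e_i\ge(1+\theta/2)K_j\}\big|. \tag{16}$$

Assume $W_{j+1}>0$, and write $K=K_{j+1}$ and $\eta=\theta/16$. Consider the distinct pieces $\ell_i$ that are high at level $j+1$. Let $F\le\hat f$ be their maximum, and let $D_i$ be the set where $\ell_i$ strictly exceeds the others. These sets cover $\mathbb R^d$ up to a null set. Let $Y_i$ maximize $\ell_i-f_0$ over $\Omega$.

For $x\in D_i$ and $x'\in D_l$ with $i\ne l$, the definitions give
$$(\hat\beta_i-\hat\beta_l)^{\mathsf T}(x-x')>0,\qquad(\hat\beta_i-\hat\beta_l)^{\mathsf T}(Y_i-Y_l)\ge0 .$$
So the map that sends $x\in D_i\cap\Omega$ to $\eta x+(1-\eta)Y_i\in\Omega$ is injective, and it multiplies volumes by $\eta^d$. Each $\ell_i-f_0$ is concave and exceeds $K$ at $Y_i$. Therefore
$$\operatorname{vol}\{x\in\Omega:F-f_0\ge-K\}\le\eta^{-d}\operatorname{vol}\{x\in\Omega:F-f_0\ge(1-2\eta)K\}.$$

Over a distance $\delta$, the function $F-f_0$ changes by at most $CM_{j+1}\delta\le CK/A\le\eta K$. At a high design point, it is at least $-H_{j+1}\ge-K/2$. Applying both parts of (11), we obtain
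$$W_{j+1}\le C\eta^{-d}\,\big|\{i:e_i\ge(1-3\eta)K\}\big| .$$
Finally, $(1-3\eta)K\ge(1-3\eta)(1+\theta)K_j\ge(1+\theta/2)K_j$. This proves (16).

***Step 5:*** We derive the recursion
$$\Phi_{j+1}\le\frac C\Lambda\Big(\Phi_j+\frac{A|\Xi_j|}{H_j^2}\Big),\qquad \Xi_j=\sum_i\varepsilon_i(\hat f_i-g_j(X_i)). \tag{17}$$
Inequality (4) with $g=g_j$ reads $\sum_i(P_i+S_i)\le\Xi_j$, where
$$P_i=e_i(\hat f_i-g_j(X_i)),\qquad S_i=\tfrac12\lambda p\,|\hat\beta_i|_p^{p-1}\big(|\hat\beta_i|_p-|\xi_i|_p\big).$$
Both terms vanish outside $B_j$.

Consider first the negative terms. If $i$ is low at level $j$, then $P_i=|e_i|(|e_i|-H_j)\ge0$. Otherwise $0\le\hat f_i-g_j(X_i)\le e_i+H_j$, so $P_i\ge-H_j^2/4$.

If $i$ is steep, then $S_i\ge0$. In all cases, $S_i\ge-\frac12\lambda p|\xi_i|_p^p$. This is at least $-pH_j^2/A$ for low $i$, by (14), and at least $-pAH_j^2$ for high $i$. The negative terms therefore have total size at most
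$$CH_j^2(U_j/A+V_j+AW_j)=CH_j^2\Phi_j/A .$$

For the positive terms, we have three bounds.

- If $i$ is low at level $j+1$, then $P_i\ge\theta H_j^2$.
- If $i$ is steep at level $j+1$, then $S_i\ge\frac p2AH_j^2\big((1+\theta)^{2/p}-1\big)\ge\theta AH_j^2/2$.
- If $e_i\ge(1+\theta/2)K_j$, then $P_i\ge e_i(e_i-K_j)\ge\theta A^2H_j^2/2$.

By (16), the positive terms total at least $c\theta^{d+1}H_j^2\Phi_{j+1}$. Since $A\theta^{d+1}\ge c\Lambda$, we obtain (17).

***Step 6:*** We bound the noise. Put $\Delta_l=g_{l+J}-g_l$. This is a difference of convex $CM_l$-Lipschitz functions. It vanishes at $X_i$ for $i\notin B_l$, and $\|\Delta_l\|\le5K_l$. By (12),
$$\|\Delta_l\|\le CM_l(m\Lambda/n)^{1/d}\qquad\text{if }\max\{1,|B_l|\}\le m<n. \tag{18}$$
Let $\gamma=\max\{2,2d/p\}$. We claim that
$$\Big|\sum_i\varepsilon_i\Delta_l(X_i)\Big|\le\frac{CA\Lambda^3}{H_0N_0^\nu}\,H_l^2m\qquad\text{if } m\ge\max\{1,|B_l|,N_0s_l^{-\gamma}\}. \tag{19}$$

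If $m\ge N_0$, apply (6) to $\Delta_l/(CM_l)$ with $b=5K_l/(CM_l)\ge a_0$. The sum is at most $C\Lambda^2K_lmN_0^{-\kappa}$. Since $K_l\le AH_l^2/H_0$ and $\kappa\ge\nu$, this gives (19).

If $m<N_0$, use (18) to take $b=C(m\Lambda/n)^{1/d}$. The sum is at most
$$C\Lambda^3M_l\Big(\frac mn\Big)^{1/d}m^{1-\kappa}=\frac{C\Lambda^3H_l^2m}{H_0}\;s_l^{2/p-2}\Big(\frac m{N_0}\Big)^{1/d}m^{-\kappa}.$$
Here $s_l^{-1}\le(m/N_0)^{1/\gamma}$. The exponent $1/d+(2-2/p)/\gamma$ equals $p/d$ when $p\le d$, and it exceeds one when $p>d$. In either case it is at least $\nu$. The last three factors therefore have product at most $(m/N_0)^\nu m^{-\kappa}\le N_0^{-\nu}$. This proves (19).

***Step 7:*** We solve the recursion. Put
$$Z_j=(n^22^{-j}+N_0)s_j^{-\gamma},\qquad Q=\max\Big\{1,\ \max_j\Phi_j/Z_j\Big\}.$$
By (15), $Q$ is finite. Also $\Phi_0\le Z_0$, $Z_{j+1}\ge Z_j/4$, and $H_j^2Z_j$ is nonincreasing.

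On the design, $\hat f-g_j=\Delta_j+\Delta_{j+J}+\Delta_{j+2J}+\cdots$. By (15), at most $C\Lambda$ of these terms are nonzero. For each nonzero term, $QZ_l\ge|B_l|\ge1$, so (19) applies with $m=QZ_l$. Together with (14), this yields $|\Xi_j|\le QH_j^2Z_j/A$. Hence (17) gives
$$\Phi_{j+1}\le CQZ_j/\Lambda\le QZ_{j+1}/2\qquad(j\ge0).$$
It follows that $Q\le\max\{1,Q/2\}$, so $Q=1$. In particular,
$$|B_j|\le2N_0s_j^{-\gamma}\le N_0/2\qquad(j\ge J). \tag{20}$$

***Step 8:*** We pass to the uniform error. Let $j_*$ be the first positive multiple of $J$ with $B_{j_*}$ empty. Then
$$\hat f\le g_{j_*}=g_J+\sum_l\Delta_l,$$
where $l$ runs over the multiples of $J$ in $[J,j_*)$. For each such $l$, (18) and (20) give
$$\|\Delta_l\|\le C\Lambda M_0a_0s_l^{2/p-\gamma/d}\le C\Lambda H_0 .$$
Thus $\hat f-f_0\le K_J+C\Lambda^2H_0\le CAH_0$ on $\Omega$.

For the other direction, let $x\in\Omega$. By (12) and (20), some $i\notin B_J$ has $|x-X_i|\le C\Lambda a_0$. Then
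$$\hat f(x)-f_0(x)\ge\ell_i(x)-f_0(x)\ge-H_J-CM_J\Lambda a_0\ge-C\Lambda H_0 .$$
This proves Theorem 3.1.

For use in Appendix D, group the slopes by the thresholds $M_J,M_{2J},\dots$. By (15) and (20), every set $I$ of indices satisfies
$$\lambda\sum_{i\in I}|\hat\beta_i|_p^p\le CAH_0^2(|I|+\Lambda N_0). \tag{21}$$

***Step 9:*** We prove Theorem 3.3. Read $1/p$ as zero, so that $\nu=\kappa$ and $\gamma=2$. Take
$$M_j=u_n\ \text{ for all } j,\qquad H_0=(u_n^d/n)^{1/(d+1/\kappa)}\Lambda^{k_1},$$
and define $a_0,N_0,H_j,K_j$ as before. Then $H_0N_0^\nu=\Lambda^{k_1(1+d\kappa)}$, so the last two conditions in (14) hold for large $k_1$.

No index is steep, and every $g_j$ is feasible for Problem (B). The proof of (4) therefore gives that inequality without the penalty term, so we may set $S_i=0$ in Step 5. Statement (15) follows from $|e_i|\le2n$, $u_n\le n$, and $H_0\ge1/n$. These were the only uses of $\lambda$ in deriving the uniform bound from (14), so the rest applies unchanged. ∎

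## Appendix D. Proofs of Theorem 3.2 and Corollary 3.1

Write $E=\|\hat f-f_0\|$, $\rho=\rho_n(\lambda)$, and $z=\lambda n^{p/d}$. By (13), we can fix $k_2$ so that
$$\sqrt\lambda\ge\rho\Lambda^{k_2}\quad\text{implies}\quad\sqrt\lambda\,(n\lambda^{d/2})^\nu\ge\Lambda^3. \tag{22}$$

***Step 1:*** We exhibit the bias when $1\ge\sqrt\lambda\ge\rho\Lambda^{k_2}$. Let $x_0$ be the center of the cube, $L_0=L/\sqrt d$, and $f_0(x)=L_0|x-x_0|$. Put $t=\eta\sqrt\lambda$, where $\eta\le L_0/28$ is a small constant. Suppose that $\mathcal E_n$ holds and $E\le t$.

Apply (4) to $g=\max\{\hat f,6t\}$. With $v_i=(6t-\hat f_i)_+\le7t$, it gives
$$\frac{\lambda p}2\sum_{i:v_i>0}|\hat\beta_i|_p^p\le\sum_ie_iv_i-\sum_i\varepsilon_iv_i. \tag{23}$$
If $3t<f_0(X_i)<4t$, then $v_i>0$ and $\hat f_i-\hat f(x_0)\ge t$, so $|\hat\beta_i|\ge L_0/4$. By (22) and Proposition 3.1(a), there are at least $cnt^d$ such points. Every point with $v_i>0$ lies in the ball $S=\{f_0<7t\}$, and $\#(S)\le Cnt^d$.

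The ball $S$ is at distance at least $1/4$ from the boundary. Hence $E\le t$ implies $|\hat\beta_i|\le L_0+8t\le2L_0$ for $X_i\in S$. The convex function
$$F=\max\Big\{f_0-t,\ \max_{X_i\in S}\ell_i\Big\}$$
is therefore $2L_0$-Lipschitz, and $v_i=(6t-F(X_i))_+$ for every $i$. So (6) bounds the last sum in (23) by $C\Lambda^2t(nt^d)^{1-\kappa}$.

Divide (23) by $\lambda nt^d$ and use (22). We obtain $c\le C\eta^2+C\eta^{1-d\kappa}/\Lambda$, which is false for small $\eta$ and large $n$. Thus $E>\eta\sqrt\lambda$ on $\mathcal E_n$, and (a) holds in this case.

***Step 2:*** We construct a function that fits the noise in a corner. Let $n^{-1/d}\le w\le1/2$ and $N=nw^d$. Define
$$\varphi(v)=1-2(v_1+\dots+v_d)+|v|^2/2,\qquad I_0=\{i:X_i\in[0,w/(4d)]^d\}.$$
Let $\psi$ be the maximum of zero and the tangent planes of $x\mapsto\varphi(x/w)$ at the points $X_i$ with $i\in I_0$ and $\varepsilon_i\ge0$. On $\Omega$, each plane is at most $1-(x_1+\dots+x_d)/w$. So $\psi$ is convex and $(C/w)$-Lipschitz, lies in $[0,1]$ on $\Omega$, and vanishes on $\Omega\setminus[0,w]^d$. We claim that
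$$\mathbb P\Big(\sum_i\varepsilon_i\psi(X_i)\ge cN^{1-\kappa}\Big)\ge c. \tag{24}$$

Let $\chi_i$ indicate that no other design point lies within $n^{-1/d}$ of $X_i$. For $i\in I_0$, we have $\varphi(X_i/w)\ge1/2$. If $\varepsilon_i\ge0$, then $\psi(X_i)=\varphi(X_i/w)$. If $\varepsilon_i<0$, then $\psi(X_i)\le\varphi(X_i/w)-\chi_iN^{-2/d}/2$. Hence
$$\sum_{i\in I_0}\varepsilon_i\psi(X_i)\ge T_1+\tfrac12N^{-2/d}T_2,\qquad T_1=\sum_{i\in I_0}\varepsilon_i\varphi(X_i/w),\quad T_2=\sum_{i\in I_0}\chi_i(-\varepsilon_i)_+ .$$

Both $|I_0|$ and $T_2$ have mean at least $cN$ and second moment at most $CN^2$. By the Paley–Zygmund inequality, each exceeds $cN$ with probability at least $c$.

Given the design, $T_1$ is centered Gaussian with variance at least $\sigma^2|I_0|/4$. So $\mathbb P(T_1\ge c\sqrt N)\ge c$. As $T_2\ge0$, this gives the required bound for the sum over $I_0$ when $d\le4$, or when $N$ is below a constant. When $d\ge5$ and $N$ is above a large constant, we use $T_2$ instead. Chebyshev's inequality then shows that $T_1$ cancels half of its contribution with probability at most $CN^{4/d-1}$.

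Finally, given the design and $(\varepsilon_i)_{i\in I_0}$, the sum over $i\notin I_0$ is nonnegative with probability at least $1/2$. This proves (24).

***Step 3:*** We insert $g=\hat f+\psi$ into (4). Let $I=\{i:X_i\in[0,w]^d\}$. For a deterministic $\eta\in(0,1)$, let $I'$ consist of those $i\in I$ for which some coordinate of $X_i$ is below $\eta w$.

By (24) and Markov's inequality, there is an event of probability at least $c$ on which $|I|\le CN$, $|I'|\le C\eta N$, and
$$cN^{1-\kappa}\le CNE+\frac{C\lambda}w\sum_{i\in I}|\hat\beta_i|_p^{p-1}. \tag{25}$$
These constants do not depend on $\eta$. For $i\in I\setminus I'$, moving from $X_i$ by $\pm\eta w$ along any coordinate stays in $\Omega$. Since $\ell_i\le f_0+E$ there and $e_i\ge-E$,
$$|\hat\beta_i|_p\le C\Big(L+\frac E{\eta w}\Big). \tag{26}$$
The term $L$ is absent when $f_0=0$.

***Step 4:*** Take $w=n^{-1/d}$, so that $N=1$, and choose a constant $\eta$ small enough that $I'$ must be empty on this event. Then (25) and (26) give, with probability at least $c$,
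$$c\le CE+Cz(Ln^{-1/d}+E)^{p-1}.$$
This proves (b). For $f_0=0$, it gives
$$E\ge c\min\{1,z^{-1/(p-1)}\}=c\min\{1,\rho^{q/(p-1)}\}. \tag{27}$$

By Step 1, it remains to prove (a) when $\sqrt\lambda<\rho\Lambda^{k_2}$. In that case $r_n(\lambda)\le2\rho\Lambda^{k_2}$. Let $k_3=k+2k_2+1$, with $k$ from Theorem 3.1. If $q=p-1$ or $\rho\ge\Lambda^{-k_3}$, then (27) proves (a).

***Step 5:*** In the remaining case, $q>p-1$, so $\nu=\kappa$, and $\rho<\Lambda^{-k_3}$. Take $f_0=0$ and $w=(\lambda\rho^{p-2})^{1/p}$. Then $w\le\rho\Lambda^{2k_2}\le1/2$. By (13), $N=nw^d$ satisfies $N^{-\kappa}=\rho$, so $N\ge1$.

Put $b_i=w|\hat\beta_i|_p/\rho$. Dividing (25) by $\rho N$ gives
$$c\le\frac{CE}\rho+\frac CN\sum_{i\in I}b_i^{p-1}.$$
The hypothesis of Theorem 3.1 holds, and the ratios $H_0/\rho$ and $N_0/N$ are bounded by powers of $\Lambda$. After intersecting with $\mathcal E_n$, (21) gives $\sum_{i\in I}b_i^p\le\Lambda^{k_4}N$ for some $k_4$.

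Use (26) on $I\setminus I'$ and Hölder's inequality on $I'$. We obtain
$$c\le\frac{CE}\rho+C\Big(\frac E{\eta\rho}\Big)^{p-1}+C\eta^{1/p}\Lambda^{k_4}.$$
With $\eta=\Lambda^{-p(k_4+1)}$, the last term tends to zero. Hence $E\ge c\eta\rho$ with probability at least $c$. This completes the proof of Theorem 3.2.

***Step 6:*** We prove Corollary 3.1. Part (a) follows from Theorem 3.1, the Borel–Cantelli lemma, and Theorem 3.2(b).

The first term of $r_n(\lambda)$ increases with $\lambda$, and the second decreases. They agree when $\sqrt\lambda=n^{-p/(d(q+2))}=n^{-1/(d+1/\nu)}$. This gives (b).

For (c), compare $f_0=0$ with $f_0=(L/d)(w-x_1-\dots-x_d)_+$, where $w=n^{-1/(d+2)}$. The two functions differ by $Lw/d$ at the origin, and the Kullback–Leibler divergence between the two laws of the data is at most $Cnw^{d+2}=C$. So no estimator has a worst-case uniform rate faster than $n^{-1/(d+2)}$. Local averaging attains $(\log n/n)^{1/(d+2)}$ over all Lipschitz functions with a fixed constant (Stone, 1982). The rate in (b) is therefore minimax, up to logarithms, exactly when $\nu=1/2$, that is, when $d\le4$ and $p\ge d/2$. ∎
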